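# PAIRWISE BAYES CONFLICT DETERMINES THE ORACLE BARRIER UP TO A SHARP SQUARE ROOT IN BINARY TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of EEG transfer shows that two models can share their source law, target marginal, and cross-domain operators while requiring different target classifiers. It bounds excess risk from below by the Bayes conflict of such a pair. We ask how much this bound can miss on an arbitrary set of compatible models. Let $b$ be the best two-model bound. For binary labels, the minimax excess risk is at most $\sqrt b$. For every $b\le1/4$, we construct a set on which it equals $\sqrt b$ however many target labels are supplied. With three or more labels, $b$ can vanish while the risk stays positive.

Our main result allows conflicting candidates and counts the labels needed to handle them. With $K$ labels and a known target marginal, let $M$ be the length of the longest list of candidates in which every $K$ have conflict above $b$. For each $\gamma\in(0,1]$, $m$ target labels give excess risk at most $(1+\gamma)b^{1/K}+O_{K,\gamma}\big(\log^2(2m)\sqrt{\log(2M)/m}\big)$, with no parametric or noise assumption. Target calibration therefore succeeds uniformly exactly when $M$ is finite for every $b>0$. For convex sets and fixed $K$, pairs suffice and the root improves to $(1+o(1))\,b\log_2(1/b)$, which is sharp for binary labels. All guarantees are information-theoretic.

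## 1 INTRODUCTION

An impossibility proof in domain adaptation usually exhibits two models that the learner cannot tell apart. Anonymous (2027) gives such a pair for EEG transfer under unusually strong information. The learner knows the labeled source law, the target marginal, and the operator that transports each latent component. This *Oracle information* does not reveal how predictive activity is divided among components, and two divisions can produce opposite target Bayes rules. Theorem 1 of that paper bounds excess risk from below through the *Bayes conflict* of the pair. Its Proposition 2 computes how quickly target labels remove the risk for one Gaussian pair.

A learner normally faces many more than two candidates. Finding no conflicting pair is then reassuring only if the lower bound has a converse. Likewise, a two-model calculation does not say whether calibration succeeds on the whole set. This raises one question: *to what extent do conflicts among a few models determine the difficulty of all compatible models together?*

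We first fix a bound $b$ on conflict, normalized as average excess risk, and determine how large the minimax risk can be. Each entry below holds for every number $m\ge0$ of target labels.

| Compatible set | Conflict is at most $b$ for every | Largest possible minimax excess risk |
|---|---|---|
| two labels | pair | exactly $\sqrt b$, for $b\le1/4$ |
| $K\ge3$ labels | $K-1$ models | at least $1/(K(K-1))$, even at $b=0$ |
| $K$ labels | $K$ models | $\Theta_K(b^{1/K})$ as $b\to0$ |
| two labels, convex | pair | $(1+o(1))\,b\log_2(1/b)$ as $b\to0$ |

Our binary examples have exactly the Oracle information of the Gaussian pair of Anonymous (2027) (Sections 4 and 6).

The harder problem arises when some candidates do conflict. Many mutually conflicting candidates force the learner to request many labels (Section 3). We prove that such packings are the only obstruction, up to the root in the table and a sampling term of order $\sqrt{\log M/m}$ times logarithms (Section 5). The usual passage from packings to covers is unavailable. A model with uninformative labels conflicts with no other model, so it can form a maximal packing while saying nothing about the rest. We use an entropy-regularized reweighting of the candidates instead.

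## 2 RELATED WORK

Indistinguishable models underlie many limits on adaptation (Ben-David et al., 2010; Gulrajani & Hashimoto, 2022). Anonymous (2027) is our starting point. That paper shows that a pair has zero conflict exactly when it has a common Bayes rule, and it compares summed and maximum excess risk for a pair. It gives no converse for larger sets. Two-point bounds are known to be tight up to constants for linear functionals over convex classes (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). For Bayes conflict, convexity still leaves a logarithmic gap. That logarithm, the dyadic averaging behind it, and the extremal role of $t\log t$ come from the theory of approximately convex and quasi-linear maps (Hyers & Ulam, 1952; Kalton, 1978).

The closest precedent for our main theorem is Benedek & Itai (1991). For deterministic labels and a known marginal, they characterize learnability by metric entropy. Hu et al. (2022) treat real-valued predictors under a seminorm loss. Both settings have a triangle inequality. Chen et al. (2024) study general decision problems through a fractional covering number, which optimizes over distributions on decisions against the whole class. Our Proposition 2 controls a quantity of this kind using only conflicts among $K$ models at a time.

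Posteriors with ties encode partial concepts (Alon et al., 2021) and multiple correct answers (Hanneke et al., 2026). Recent covering and sample bounds for partial concepts use VC dimension (Alon et al., 2026; Zou, 2026). Finite dimension is unnecessary when the marginal is known, as the class of all labelings of a countable space shows. We know of no earlier characterization by conflict packings that allows arbitrary label noise.

The main proof borrows two ideas. One is to spend entropy to obtain a measure that is stable under further conditioning, as in Eldan (2020). The other is to reweight by randomly sampled points, as in dependent random choice and sifting (Alon & Frankl, 1985; Kelley & Meka, 2023).

## 3 COMPATIBLE SETS AND CONFLICT PACKINGS

**Problem setup.** We use the additive model of Anonymous (2027). A model $W$ specifies the joint law of a label $Y\in[K]$ and latent activities $J_1,J_2$. For fixed linear maps $G,L_1,L_2$, the source and target observations are
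$$X^{\mathcal S}=G(J_1+J_2),\qquad X^{\mathcal T}=L_1J_1+L_2J_2 .$$
The Oracle information consists of these maps, the law of $(X^{\mathcal S},Y)$, and the law $P$ of $X^{\mathcal T}$. A *compatible set* $\mathcal C$ is any nonempty set of models with the same Oracle information.

Write $\eta_W(y\mid x)$ for the target posterior. The cost of predicting $y$ at $x$ and the excess risk of a classifier $f$ are
$$c_W(x,y)=\max_{y'}\eta_W(y'\mid x)-\eta_W(y\mid x),\qquad \ell_W(f)=\int c_W(x,f(x))\,dP .$$
Randomized classifiers are allowed. The learner knows $\mathcal C$ and receives $m$ i.i.d. labeled target samples. Its minimax excess risk is
$$R_m=\inf_{\widehat f}\sup_{W\in\mathcal C}\mathbb E_W\,\ell_W(\widehat f).$$
This is nonincreasing in $m$, and we write $R_\infty$ for its limit.

**Definition 1 (Conflict and packing number).** *The conflict of $k\ge2$ models is*
$$B(W_1,\dots,W_k)=\min_f\frac1k\sum_{i=1}^k\ell_{W_i}(f)=\int\min_y\frac1k\sum_{i=1}^k c_{W_i}(x,y)\,dP .$$
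*For $b\ge0$, let $M_k(b)$ be the supremum of the lengths of finite lists in $\mathcal C$ in which every $k$ entries at distinct positions have conflict greater than $b$. Repetitions are allowed.*

Thus $M_k(b)\ge k-1$, with equality exactly when every $k$ models have conflict at most $b$. In the notation of Anonymous (2027), $B(W,W')=C_{\rm conf}(W,W')/2$. Theorem 1 there gives the lower bound $B(W,W')$ when $m=0$, and multiplies it by $1-\mathrm{TV}$ when further data are observed.

The counting argument of Benedek & Itai (1991) turns a packing into a lower bound.

**Lemma 1.** *For all $k\ge2$, $b\ge0$, and $m\ge0$,*
$$R_m\ge b\left(1-\frac{(k-1)K^m}{M_k(b)}\right).$$

## 4 TWO-MODEL CONFLICT CAN MISS THE BARRIER

**Additive realization.** Take the scalar maps $G=1$, $L_1=2$, $L_2=1$ and the marginal $P=\frac12\mathcal N(-\Delta,\sigma^2)+\frac12\mathcal N(\Delta,\sigma^2)$ from the Gaussian pair of Anonymous (2027). Fix a source law with uniform labels. For $K=2$, use the source law of that pair.

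Let $\eta$ be any posterior with $\int\eta(y\mid x)\,dP=1/K$ for each $y$. Draw $Y$ uniformly, draw $X^{\mathcal S}$ and $X^{\mathcal T}$ from their prescribed laws independently given $Y$, and set
$$J_1=X^{\mathcal T}-X^{\mathcal S},\qquad J_2=2X^{\mathcal S}-X^{\mathcal T}.$$
Then $J_1+J_2=X^{\mathcal S}$ and $2J_1+J_2=X^{\mathcal T}$. Any family of such posteriors is therefore a compatible set. Since $P$ has no atoms, we can also realize any countable collection of independent real random variables as functions of $x\sim P$. All our examples use these two facts.

**Proposition 1 (Small conflict with a permanent barrier).** *For every $K\ge2$ and $p\in(0,1/K]$, there is a compatible set such that:*

1. *every $K-1$ models have a common Bayes rule;*
2. *the largest conflict of $K$ models is $(K-2)!\,p^K$;*
3. *$R_m=p/(K-1)$ for every $m\ge0$.*

**Exclusion construction.** Let $E_1(x),E_2(x),\dots$ be independent under $P$. Each equals any given label with probability $p$ and equals $0$ otherwise. Under $W_i$, the label at $x$ is uniform on $[K]\setminus\{E_i(x)\}$. A conflict requires all $K$ labels to be excluded at the same input, which is rare. Yet a fixed classifier predicts the excluded label with probability close to $p$ under almost every $W_i$. Appendix A.2 gives the calculation.

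For two labels, the best two-model bound is $p^2$ and the true risk is $p$. For three labels and $p=1/3$, every two-model bound is zero under every protocol, while the risk is $1/6$ at every sample size.

## 5 A FINITE-SAMPLE GUARANTEE FROM CONFLICT PACKINGS

We now show that the exclusion construction is the worst case, exactly for two labels and up to a constant depending on $K$ in general.

**Theorem 1 (Excess risk from conflict packings).** *For every $K\ge2$ and $\gamma\in(0,1]$, there is a constant $C=C(K,\gamma)$ such that every compatible set with $K$ labels satisfies, for all $b\ge0$ and $m\ge1$,*
$$R_m\le(1+\gamma)\,b^{1/K}+C\log^2(2m)\sqrt{\frac{\log(2M_K(b))}{m}} .$$
*If every $K$ models have conflict at most $b$, then $R_0\le b^{1/K}$.*

By Proposition 1, the exponent $1/K$ is optimal, and for $K\ge3$ the packing number $M_K$ cannot be replaced by $M_{K-1}$. For binary labels, the coefficient of $\sqrt b$ cannot be below one, and the sampling term is optimal apart from $\log^2(2m)$ (Appendix A.6).

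The theorem follows from a statement that involves no data. A *prior* is a finitely supported distribution on $\mathcal C$. Its Bayes excess risk is
$$r(\mu)=\min_f\mathbb E_{W\sim\mu}\ell_W(f)=\int\min_y\mathbb E_\mu c_W(x,y)\,dP .$$

**Proposition 2 (A small reweighting admits a common classifier).** *Let $\gamma,\varepsilon\in(0,1]$ and $b\ge0$ satisfy $(1+\gamma)b^{1/K}\le\varepsilon$, and suppose $M_K(b)<\infty$. For every prior $\pi$, there is a prior $\mu$ with*
$$r(\mu)\le\varepsilon,\qquad \mathrm{KL}(\mu\|\pi)\le C'(K,\gamma)\,\log^4(2/\varepsilon)\,\log(2M_K(b)).$$

The proof first chooses $\mu$ so that further small reweightings barely change its mean costs in relative terms. It then samples inputs and assigns them random labels. Each assignment reweights $\mu$ toward models for which those labels are costly. If $r(\mu)$ were large, models drawn under $K$ independent assignments would conflict with overwhelming probability, producing a packing that is too long. Some logarithmic loss is necessary: the exponent $4$ cannot be reduced below $1$ (Appendix A.6).

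**Corollary 1 (When calibration succeeds).** *Let $b_\star=\inf\{b\ge0:M_K(b)<\infty\}$. Then*
$$b_\star\le R_\infty\le b_\star^{1/K}.$$
*In particular, $R_m\to0$ if and only if $M_K(b)<\infty$ for every $b>0$. For $\varepsilon\in(0,1]$, the least $m$ with $R_m\le\varepsilon$ satisfies*
$$\log_K M_K(2\varepsilon)-2\;\le\;m\;\le\;C_K\,\frac{\log^4(2/\varepsilon)}{\varepsilon^2}\,\log\!\Big(2M_K\big((\varepsilon/2)^K\big)\Big).$$

## 6 A SHARPER GUARANTEE UNDER CONVEXITY

Mixing two compatible models preserves their Oracle information and averages their posteriors. Call $\mathcal C$ *convex* if its set of target posteriors is convex. This holds whenever $\mathcal C$ is closed under mixtures. Define
$$\psi_K(b)=\inf_{j\in\{1,2,\dots\}}(j+1)\big(b+2^{-j}\log K\big).$$
For fixed $K$, taking $j=\lceil\log_2(b^{-1}\log(1/b))\rceil$ gives $\psi_K(b)\le(1+o(1))\,b\log_2(1/b)$ as $b\to0$.

**Theorem 2 (Convex compatible sets).**

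*(a) Every convex compatible set satisfies, for all $b\ge0$ and $m\ge1$,*
$$R_m\le\psi_K(b)+\sqrt{\frac{\log M_2(b)}{2m}} .$$
*If every pair has conflict at most $b$, then $R_0\le\psi_K(b)$.*

*(b) As $b\to0$, there are convex binary compatible sets in which every pair has conflict at most $b$ and $R_\infty\ge(1-o(1))\,b\log_2(1/b)$.*

Convexity thus restores the sufficiency of pairs for every $K$ and removes the logarithms from the sampling term. It does not make the two-model bound tight up to a constant.

## 7 DISCUSSION AND CONCLUSION

Bayes conflict was introduced to certify that transfer is hard. For binary tasks it also certifies that transfer is possible. Small pairwise conflict gives a classifier without target labels, and finite conflict packings give successful calibration. The price of this converse is a square root in general and a logarithm under convexity. For a nonconvex $K$-class problem, one must examine $K$ models at a time.

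The learners are not claimed to be efficient, and our constants grow exponentially with $K$. We do not determine the best logarithmic power in Theorem 1 or its leading constant for $K\ge3$. The examples use dependent latent components and non-Gaussian target classes. They belong to the general additive class of Anonymous (2027), outside its Gaussian ERP subclass, and make no claim about recorded EEG.

## REFERENCES

J. M. Aldaz. Self-improvement of the inequality between arithmetic and geometric means. *J. Math. Inequal.*, 2009.

N. Alon and P. Frankl. The maximum number of disjoint pairs in a family of subsets. *Graphs Combin.*, 1985.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

Anonymous. Attribution ambiguity can make target Bayes rules non-identifiable in EEG transfer. Under review at *ICLR*, 2027.

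K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*, 2021.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. *AISTATS*, 2010.

G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 1997.

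R. L. Graham and H. O. Pollak. On the addressing problem for loop switching. *Bell System Tech. J.*, 1971.

I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. *ICML*, 2022.

S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*, 2022.

D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.*, 1952.

N. J. Kalton. The three space problem for locally bounded F-spaces. *Compositio Math.*, 1978.

Z. Kelley and R. Meka. Strong bounds for 3-progressions. *FOCS*, 2023.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.

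A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

# APPENDIX A: PROOFS AND SUPPLEMENTARY RESULTS

Section A.1 records two standard reductions and proves Lemma 1. Section A.2 verifies the exclusion construction. Section A.3 contains the main argument, and A.4 derives Theorem 1 and Corollary 1. Section A.5 treats convex sets, and A.6 gives two further sharpness examples. Logarithms are natural unless a base is shown.

## A.1 Two Reductions

Let $\omega$ be the $m$-fold product of $P\otimes(\text{counting measure on }[K])$. It has total mass $K^m$. Under every model, the sample has density at most one with respect to $\omega$.

**Lemma A.1 (Counting).**

*(i) Suppose that each classifier has $\ell_{W_i}(f)\le b$ for at most $N$ indices in a list $W_1,\dots,W_M$. Then $R_m\ge b(1-NK^m/M)$.*

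*(ii) Suppose that an infinite sequence in $\mathcal C$ has $c_{W_i}=\bar c+d_i$, where $0\le\bar c\le1$ and the $d_i$ are pairwise orthogonal in $L^2(P;\mathbb R^K)$. Then $R_m\ge\int\min_y\bar c(x,y)\,dP$ for every $m$.*

*Proof.* For (i), bounding each sample density by one gives
$$\sum_i\mathbb P_{W_i}\big(\ell_{W_i}(\widehat f)\le b\big)\le NK^m .$$
Some term is at most $NK^m/M$, and the bound follows.

For (ii), regard $f$ as a probability vector at each input, so that $\|f\|_2\le1$. Since $\|d_i\|_2^2\le K$, Bessel's inequality gives $\sum_i\langle f,d_i\rangle^2\le K$. For $\delta>0$, at most $K/\delta^2$ indices therefore have $\ell_{W_i}(f)\le\int\min_y\bar c\,dP-\delta$. Apply (i), let $M\to\infty$, and then let $\delta\to0$. □

*Proof of Lemma 1.* If one classifier had excess risk at most $b$ for $k$ entries of a list, their conflict would be at most $b$. Apply (i) with $N=k-1$. □

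The second reduction combines minimax duality with a Gibbs classifier (Catoni, 2007).

**Lemma A.2 (From priors to learners).** *We have $R_0=\sup_\pi r(\pi)$. Moreover, let $\varepsilon,h\ge0$, and suppose that for every prior $\pi$ and every $t>0$ some prior $\mu$ satisfies*
$$r(\mu)+\mathrm{KL}(\mu\|\pi)/t\le\varepsilon+h/t .$$
*Then $R_m\le\varepsilon+\sqrt{h/(2m)}$ for all $m\ge1$.*

*Proof.* A learner is described by its label probabilities given the sample and the test input. These functions form a weak-∗ compact subset of $L^\infty(\omega\otimes P;\mathbb R^K)$, on which each model's expected excess risk is continuous. By the finite intersection property, $R_m$ is the supremum of the minimax risks of finite subsets. We may thus assume that $\mathcal C$ is finite. The formula for $R_0$ is then the minimax theorem.

Fix $t$. Given $\pi$, take $\mu$ from the hypothesis and a classifier $f$ attaining $r(\mu)$. Jensen's inequality gives
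$$\mathbb E_\pi e^{-t\ell_W(f)}\ge e^{-tr(\mu)-\mathrm{KL}(\mu\|\pi)}\ge e^{-t\varepsilon-h}.$$
For any $\delta>0$, the minimax theorem now yields a finitely supported distribution $Q$ on classifiers with
$$\mathbb E_{f\sim Q}\,e^{-t\ell_W(f)}\ge e^{-t\varepsilon-h-\delta}\qquad\text{for all }W\in\mathcal C .$$

Let $W$ be the true model, and let $\widehat\ell(f)$ be the empirical error of $f$ minus the Bayes risk of $W$. The learner draws from $\widehat Q\propto Qe^{-t\widehat\ell}$. The Bayes risk cancels in this rule. By Jensen's inequality,
$$t\,\mathbb E_{\widehat Q}\ell_W\le\log\mathbb E_{\widehat Q}e^{t\ell_W}=\log\mathbb E_Qe^{t(\ell_W-\widehat\ell)}-\log\mathbb E_Qe^{-t\widehat\ell}.$$
The first term has expectation at most $t^2/(8m)$ by Jensen's inequality and Hoeffding's lemma. The term $-\log\mathbb E_Qe^{-t\widehat\ell}$ is concave in $\widehat\ell$, so its expectation is at most $t\varepsilon+h+\delta$. Let $\delta\to0$ and optimize $\varepsilon+h/t+t/(8m)$ over $t$. □

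## A.2 Proof of Proposition 1

Each model has a uniform class prior by symmetry, so the additive realization applies. Its cost is
$$c_{W_i}(x,y)=\frac{\mathbf 1\{E_i(x)=y\}}{K-1}.$$
Any $K-1$ models leave some label unexcluded at each input. This proves part 1 and shows that a $K$-tuple with a repetition has zero conflict.

For $K$ distinct models, the minimum average cost is $1/(K(K-1))$ when all labels are excluded, and zero otherwise. That event has probability $K!\,p^K$, which proves part 2.

A constant classifier has excess risk $p/(K-1)$ under every model. The functions $c_{W_i}-p/(K-1)$ are independent and centered, hence orthogonal. Lemma A.1(ii) gives the matching lower bound. □

## A.3 Proof of Proposition 2

**A product bound.** Let $\sigma$ be a uniform permutation of $[K]$. For each label $y$,
$$\prod_{i=1}^K c_{W_i}(x,\sigma(i))\le c_{W_{\sigma^{-1}(y)}}(x,y),$$
and $\sigma^{-1}(y)$ is uniform. Average over $\sigma$, minimize over $y$, and integrate to obtain
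$$\int\mathbb E_\sigma\prod_{i=1}^Kc_{W_i}(x,\sigma(i))\,dP\le B(W_1,\dots,W_K).\tag{1}$$

**Parameters.** Write $M=M_K(b)$ and $p_K=K!/K^K$. Define $\tau>0$ by $1-2\tau=(1+\gamma)^{-K}$, and set
$$\kappa=2K+\log\frac1{\tau\varepsilon^K},\qquad \alpha=\frac{p_K\tau}{2K+1},\qquad q=\Big\lceil\frac{2K}{\alpha}\log(8M)\Big\rceil,$$
$$\zeta=\frac{\alpha}{16\sqrt\kappa},\qquad \lambda=\frac{\zeta^2}{4Ke^{2K}\kappa^2q}.$$
The hypothesis on $b$ gives $b+e^{-\kappa}\le(1-\tau)\varepsilon^K$.

Regularize the costs by $A_W=\max\{c_W,e^{-\kappa}\}$, and write $a_\nu=\mathbb E_\nu A_W$ for a prior $\nu$. A product of regularized costs either equals the original product or is at most $e^{-\kappa}$. By (1), whenever $B(W_1,\dots,W_K)\le b$,
$$\int\mathbb E_\sigma\prod_{i=1}^KA_{W_i}(x,\sigma(i))\,dP\le(1-\tau)\varepsilon^K.\tag{2}$$

**Step 1: Choosing the reweighting.** Put $s=1/\kappa\le1/(2K)$. For $a\in[e^{-\kappa},1]^K$, define
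$$g_y(a)=a_y^{1-Ks}\prod_{y'\ne y}a_{y'}^{\,s},\qquad g(a)=\min_yg_y(a).$$
Since $e^{-K}\le g_y(a)/a_y\le e^K$, we have
$$e^{-K}\min_ya_y\le g(a)\le e^K\min_ya_y .\tag{3}$$
The exponents in $g_y$ are positive and sum to $1-s$. Therefore
$$\mathcal G(\nu):=\int g(a_\nu(x,\cdot))\,dP\in[e^{-\kappa},1].$$

Let $\mu$ minimize the continuous function
$$\log\mathcal G(\nu)+\lambda\,\mathrm{KL}(\nu\|\pi)$$
over distributions $\nu$ on the support of $\pi$. Comparison with $\nu=\pi$ gives
$$\mathrm{KL}(\mu\|\pi)\le\kappa/\lambda=1024Ke^{2K}\alpha^{-2}\kappa^4q .$$
This is the claimed entropy bound. Set
$$u(x)=\min_ya_\mu(x,y),\qquad \bar r=\int u\,dP\ge r(\mu).$$
It remains to prove that $\bar r\le\varepsilon$.

**Step 2: Stability of the mean costs.** For another distribution $\nu$ on the support of $\pi$, let
$$t_y(x)=\frac{a_\nu(x,y)}{a_\mu(x,y)},\qquad H_\nu(x)=\frac1K\sum_{y=1}^K\big(\sqrt{t_y(x)}-1\big)^2 .$$
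Let $y_*(x)$ be the least index attaining the minimum in $g(a_\mu(x,\cdot))$. Add an index $0$ with $t_0=1$. Give $y_*$ the weight $w_{y_*}=1-Ks\ge1/2$, and give every other index in $\{0,\dots,K\}$ the weight $s$. The weights sum to one.

Apply the arithmetic–geometric mean inequality to square roots, as in Aldaz (2009):
$$\frac{g(a_\nu)}{g(a_\mu)}\le\prod_{y=0}^Kt_y^{w_y}\le\Big(\sum_{y=0}^Kw_y\sqrt{t_y}\Big)^2=\sum_{y=0}^Kw_yt_y-\sum_{y<y'}w_yw_{y'}\big(\sqrt{t_y}-\sqrt{t_{y'}}\big)^2 .$$
Let $V=\sum_{y=0}^K(\sqrt{t_y}-\sqrt{t_{y_*}})^2$. The pairs containing $y_*$ contribute at least $sV/2$ to the last sum. Also,
$$(\sqrt{t_y}-1)^2\le2(\sqrt{t_y}-\sqrt{t_{y_*}})^2+2(\sqrt{t_{y_*}}-\sqrt{t_0})^2$$
implies $H_\nu\le2V$. Integration gives $\mathcal G(\nu)/\mathcal G(\mu)\le\Lambda(\nu)-D(\nu)$, where
$$\Lambda(\nu)=\frac1{\mathcal G(\mu)}\int g(a_\mu)\sum_{y=0}^Kw_yt_y\,dP,\qquad D(\nu)=\frac{s}{4\mathcal G(\mu)}\int g(a_\mu)H_\nu\,dP .$$

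The function $\Lambda$ is affine in $\nu$, and $\Lambda(\mu)=1$. Put $\Psi(\nu)=\Lambda(\nu)+\lambda\mathrm{KL}(\nu\|\pi)$. Minimality of $\mu$ and $\log z\le z-1$ give
$$\Psi(\nu)-\Psi(\mu)\ge D(\nu)\ge0 .$$
Hence $\mu$ also minimizes $\Psi$. Because $\Lambda$ is affine, $\Psi$ equals a constant plus $\lambda\mathrm{KL}(\cdot\|\pi^*)$, where $\pi^*(W)\propto\pi(W)e^{-\Lambda(\delta_W)/\lambda}$. It follows that $\mu=\pi^*$ and $D(\nu)\le\lambda\mathrm{KL}(\nu\|\mu)$. By (3),
$$\frac1{\bar r}\int uH_\nu\,dP\le4e^{2K}\kappa\lambda\,\mathrm{KL}(\nu\|\mu).\tag{4}$$

**Step 3: A distribution on inputs.** Suppose, for a contradiction, that $\bar r>\varepsilon$. Let $\rho$ be the probability measure whose $P$-density is proportional to $\min\{u^K,K\bar r^{K-1}u\}$. Both expressions in this minimum are at least $K\bar r^{K-1}u-(K-1)\bar r^K$. The normalizer is therefore at least $\bar r^K$, and
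$$\frac{d\rho}{dP}\le\min\Big\{\frac{u^K}{\bar r^K},\frac{Ku}{\bar r}\Big\}.\tag{5}$$

Write $F_W=A_W/a_\mu$. Since $\prod_ya_\mu(x,y)\ge u(x)^K$, inequality (2) and the first bound in (5) give
$$\mathbb E_{x\sim\rho}\,\mathbb E_\sigma\prod_{i=1}^KF_{W_i}(x,\sigma(i))\le1-\tau\qquad\text{if }B(W_1,\dots,W_K)\le b.\tag{6}$$
Inequality (4), the second bound in (5), and the choice of $\lambda$ give
$$\mathbb E_{x\sim\rho}H_\nu(x)\le\zeta^2\qquad\text{if }\mathrm{KL}(\nu\|\mu)\le\kappa q.\tag{7}$$

**Step 4: Reweighting by random labels.** Draw $x_1,\dots,x_q$ from $\rho$ and $y_1,\dots,y_q$ uniformly from $[K]$, all independently. For a fixed $I\subseteq[q]$, define
$$Z_I=\mathbb E_\mu\prod_{j\in I}F_W(x_j,y_j),\qquad \nu_I(W)=\frac{\mu(W)}{Z_I}\prod_{j\in I}F_W(x_j,y_j).$$
The factors $a_\mu$ cancel in $\nu_I$, and $e^{-\kappa}\le A_W\le1$. Thus $\nu_I\le e^{\kappa q}\mu$, so (7) applies to $\nu_I$.

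For $j\notin I$, consider the ratio
$$T=\frac{Z_{I\cup\{j\}}}{Z_I}=\frac{a_{\nu_I}(x_j,y_j)}{a_\mu(x_j,y_j)}\ge e^{-\kappa}.$$
Conditionally on the draws indexed by $I$, (7) gives $\mathbb E(\sqrt T-1)^2\le\zeta^2$. In particular, the conditional mean of $T$ is at most $(1+\zeta)^2$. Adding indices one at a time yields
$$\mathbb EZ_I\le e^{2\zeta q}\le e^{\alpha q/2}\qquad\text{for every fixed }I.\tag{8}$$

Considering $T\ge1/4$ and $T<1/4$ separately shows that
$$(-\log T)_+\le4|\sqrt T-1|+4\kappa(\sqrt T-1)^2 .$$
Consequently $\mathbb E(-\log Z_{[q]})_+\le q(4\zeta+4\kappa\zeta^2)\le\alpha q/2$. Markov's inequality gives
$$\mathbb P\big(Z_{[q]}\ge e^{-\alpha q}\big)\ge1/2.\tag{9}$$

**Step 5: Small conflict cannot be too rare.** Keep one input sequence $x_1,\dots,x_q$ and draw $K$ independent uniform label strings $y^1,\dots,y^K$. Denote the corresponding quantities by $Z_I^i$ and $\nu_I^i$. Given all these variables, draw $W_i\sim\nu^i_{[q]}$ independently. Define
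$$\mathcal E=\big\{B(W_1,\dots,W_K)\le b,\ \ Z^i_{[q]}\ge e^{-\alpha q}\text{ for all }i\big\}.$$

Among any $M+1$ models, some $K$ have conflict at most $b$. By a union bound, $K$ i.i.d. draws from any prior have conflict at most $b$ with probability at least $\binom{M+1}{K}^{-1}\ge(2M)^{-K}$.

Given the inputs, the pairs $(y^i,W_i)$ are i.i.d. They remain i.i.d. after conditioning on all $K$ events $Z^i_{[q]}\ge e^{-\alpha q}$. By (9) and Jensen's inequality, these events hold together with probability at least $2^{-K}$. Hence
$$\mathbb P(\mathcal E)\ge(4M)^{-K}.\tag{10}$$

**Step 6: Small conflict is exponentially rare.** Let $J$ be the set of positions $j$ at which $(y_j^1,\dots,y_j^K)$ is a permutation, and let $I=[q]\setminus J$. Each position lies in $J$ independently with probability $p_K$.

Given $J$, the positions remain independent. The sets of permutations and of non-permutations are both invariant under relabeling $[K]$. Each single string $y^i$ is therefore still uniform and independent of the inputs. So (8) applies conditionally on $J$, and the event $\mathcal F=\{\max_iZ_I^i\le e^{\alpha q}\}$ satisfies
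$$\mathbb P(\mathcal F^c)\le Ke^{-\alpha q/2}.$$

Using the lower bounds on the normalizers in $\mathcal E$,
$$\mathbb P(\mathcal E\cap\mathcal F)\le e^{K\alpha q}\,\mathbb E\Big[\mathbf 1_{\mathcal F}\sum_{\substack{W_1,\dots,W_K\\B(W_1,\dots,W_K)\le b}}\ \prod_{i=1}^K\Big(\mu(W_i)\prod_{j=1}^qF_{W_i}(x_j,y_j^i)\Big)\Big].$$
Condition on $J$ and on the inputs and labels indexed by $I$. This determines $\mathcal F$. For each tuple in the sum, every position in $J$ contributes an independent factor with mean at most $1-\tau$, by (6). After taking these means, extend the sum to all tuples. It becomes $\prod_iZ_I^i$, which is at most $e^{K\alpha q}$ on $\mathcal F$. Therefore
$$\mathbb P(\mathcal E\cap\mathcal F)\le e^{2K\alpha q}\,\mathbb E(1-\tau)^{|J|}=e^{2K\alpha q}(1-p_K\tau)^q\le e^{-\alpha q}.$$

The choice of $q$ now gives
$$\mathbb P(\mathcal E)\le(K+1)e^{-\alpha q/2}\le(K+1)(8M)^{-K}<(4M)^{-K},$$
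because $K+1<2^K$. This contradicts (10). Hence $r(\mu)\le\bar r\le\varepsilon$. □

## A.4 Proofs of Theorem 1 and Corollary 1

Proposition 2 and Lemma A.2 show that, whenever $\varepsilon\in(0,1]$ and $(1+\gamma)b^{1/K}\le\varepsilon$,
$$R_m\le\varepsilon+\log^2(2/\varepsilon)\sqrt{\frac{C'\log(2M_K(b))}{2m}}.\tag{11}$$
For Theorem 1, take $\varepsilon=\max\{(1+\gamma)b^{1/K},m^{-1/2}\}$ and absorb $m^{-1/2}$ into the second term. The claim is trivial if $\varepsilon>1$ or $M_K(b)=\infty$.

If every $K$ models have conflict at most $b$, average (1) over i.i.d. draws from a prior $\pi$:
$$b\ge\int\prod_{y=1}^K\mathbb E_\pi c_W(x,y)\,dP\ge\int\big(\min_y\mathbb E_\pi c_W(x,y)\big)^KdP\ge r(\pi)^K .$$
Lemma A.2 gives $R_0\le b^{1/K}$.

For Corollary 1, Lemma 1 gives $R_\infty\ge b$ for each $0\le b<b_\star$. Theorem 1 gives $R_\infty\le(1+\gamma)b^{1/K}$ for each $b>b_\star$ and $\gamma\in(0,1]$. Taking limits proves the first display. The lower bound on $m$ follows from Lemma 1 at $b=2\varepsilon$, using $2(K-1)\le K^2$. For the upper bound, apply (11) with $b=(\varepsilon/2)^K$, $\gamma=1/2$, and $3\varepsilon/4$ in place of $\varepsilon$. □

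## A.5 Proof of Theorem 2

Identify models with their posteriors, and write $\mathcal V(\eta)=\int\max_y\eta(y\mid x)\,dP$. Conflict is the Jensen gap of this convex function:
$$B(\eta_1,\dots,\eta_k)=\frac1k\sum_i\mathcal V(\eta_i)-\mathcal V\Big(\frac1k\sum_i\eta_i\Big).\tag{12}$$

**Upper bound.** Assume $M=M_2(b)<\infty$. The Motzkin–Straus (1965) theorem says that two i.i.d. vertices of a finite graph with clique number at most $M$ are adjacent with probability at most $1-1/M$. Thus two i.i.d. draws from any prior have conflict at most $b$ with probability at least $1/M$.

Fix a prior $\pi$ and an integer $j\ge1$. Place $n=2^j$ i.i.d. draws $W_1,\dots,W_n$ at the leaves of a complete binary tree. Assign each internal node the average of its children. By convexity, every node belongs to $\mathcal C$.

Let $\mathcal E_j$ be the event that every pair of siblings has conflict at most $b$. Given this property within the two main subtrees, their roots are i.i.d. Hence $\mathbb P(\mathcal E_j)\ge\mathbb P(\mathcal E_{j-1})^2/M$, and induction gives
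$$\mathbb P(\mathcal E_j)\ge M^{-(n-1)}.$$
On $\mathcal E_j$, summing (12) over the levels gives $B(W_1,\dots,W_n)\le jb$.

At each input, define randomized classifiers by
$$f_i(y\mid x)\propto\exp\Big(-\theta\sum_{l<i}c_{W_l}(x,y)\Big).$$
For any sequence of losses in $[0,1]$, the Hedge bound of Freund & Schapire (1997) states that
$$\sum_i\sum_yf_i(y\mid x)c_{W_i}(x,y)\le\frac{\theta\min_y\sum_ic_{W_i}(x,y)+\log K}{1-e^{-\theta}} .$$
Take $\theta=1/j$, so that $1-e^{-\theta}\ge1/(j+1)$. Integrating over $x$ shows that, on $\mathcal E_j$,
$$\frac1n\sum_i\ell_{W_i}(f_i)\le\varepsilon_j:=(j+1)(b+2^{-j}\log K).$$

Condition on $\mathcal E_j$, and let $\mu_i$ be the law of $W_i$ given $W_1,\dots,W_{i-1}$. The classifier $f_i$ depends only on those earlier models, so $n^{-1}\sum_i\mathbb E\,r(\mu_i)\le\varepsilon_j$. The chain rule gives
$$\frac1n\sum_i\mathbb E\,\mathrm{KL}(\mu_i\|\pi)=\frac1n\log\frac1{\mathbb P(\mathcal E_j)}\le\log M .$$
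For every $t>0$, some realization of some $\mu_i$ therefore satisfies the hypothesis of Lemma A.2 with $\varepsilon=\varepsilon_j$ and $h=\log M$. Taking the infimum over $j$ proves the bound on $R_m$. If $M=1$, every $\mu_i$ equals $\pi$, so $R_0=\sup_\pi r(\pi)\le\psi_K(b)$.

**Lower bound.** Use labels $\pm1$ and fix a small $p>0$. Realize three independent variables as functions of $x$: a fair sign $S$, a uniform variable $U$ on $[0,1]$, and a threshold $T$ with density $1/(t\log(1/p))$ on $[p,1]$. For every measurable $v:[0,1]\to[0,1]$ with $\int v=p$, include the posterior
$$\eta_v(+1\mid x)-\eta_v(-1\mid x)=S\,\big(v(U)-T\big).$$
This family is convex, and the sign $S$ makes each class prior uniform.

By (12), with $v,v'$ evaluated at $U$,
$$B(\eta_v,\eta_{v'})=\mathbb E\Big[\tfrac12(v-T)_++\tfrac12(v'-T)_+-\big(\tfrac{v+v'}2-T\big)_+\Big].$$
The expression in brackets is nonnegative for every threshold. Its integral against $dt/t$ over all of $(0,1]$ is
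$$\frac v2\log\frac{2v}{v+v'}+\frac{v'}2\log\frac{2v'}{v+v'}\le\frac{v+v'}2\log2,$$
where terms with a zero coefficient vanish. Every pair therefore has conflict at most $b:=p/\log_2(1/p)$.

Now let $v_1,v_2,\dots$ be indicators of independent subsets of $[0,1]$ of measure $p$. Under $\eta_{v_i}$, predicting $-S$ costs $v_i(1-T)$ and predicting $S$ costs $(1-v_i)T$. Replace $v_i$ by $p$ to define $\bar c$. The remainders are $v_i(U)-p$ times a common vector-valued function of $(S,T)$, so they are orthogonal.

Since $T\ge p$, the smaller mean cost is $p(1-T)$. Lemma A.1(ii) gives
$$R_\infty\ge p\,(1-\mathbb ET)\ge p\Big(1-\frac1{\log(1/p)}\Big).$$
As $p\to0$, the value $b$ ranges over all small positive numbers, and $p=(1+o(1))\,b\log_2(1/b)$. □

## A.6 Sharpness of the Remaining Terms

Both examples use a fair sign $S(x)$ and an independent uniform cell index $j(x)\in[d]$. A vector $v\in[-1,1]^d$ defines the binary posterior with $\eta(+1\mid x)-\eta(-1\mid x)=S(x)\,v_{j(x)}$.

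**The sampling term.** This is the standard Assouad construction (Tsybakov, 2009). For $m\ge d$, let $a=\frac12\sqrt{d/m}$ and take all $v\in\{-a,a\}^d$. Then $M_2(0)=2^d$. Two vectors differing in one coordinate give sample laws with
$$\mathrm{KL}=\frac md\,a\log\frac{1+a}{1-a}\le\frac{3ma^2}d=\frac34 .$$
By Pinsker's inequality, their total variation is at most $\sqrt{3/8}$. On the cell where they differ, their excess risks sum to $a/d$ for every classifier. Averaging over $v$ and summing over cells gives
$$R_m\ge\frac a2\big(1-\sqrt{3/8}\big)\ge\frac1{11}\sqrt{\frac{\log_2M_2(0)}m}.$$

**The logarithm in Proposition 2.** We adapt the disambiguation example of Alon et al. (2021). For infinitely many $d$, Balodis et al. (2021) construct a graph whose edges partition into $d$ complete bipartite graphs and whose chromatic number satisfies $\log\chi\ge(\log d)^{2-o(1)}$.

Give each vertex a vector in $\{-1,0,1\}^d$ recording its side in each bipartite graph, with $0$ for absence. Merging vertices with equal vectors preserves $\chi$ and leaves at most $3^d$ vertices. Two models have positive conflict exactly when their vertices are adjacent. Partitioning the edges of a complete graph on $k$ vertices requires at least $k-1$ complete bipartite graphs (Graham & Pollak, 1971). Hence $M_2(0)\le d+1$.

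Suppose that every prior $\pi$ has a reweighting $\mu$ with $r(\mu)\le\varepsilon:=1/(2d)$ and $\mathrm{KL}(\mu\|\pi)\le h$. A classifier attaining $r(\mu)$ can be chosen as $S$ times a function of the cell. Its excess risks are then multiples of $1/d$. The vertices with zero excess risk form an independent set $I$ with $\mu(I)\ge1/2$. Data processing gives
$$h\ge\tfrac12\log\frac1{\pi(I)}-\log2,\qquad\text{so}\qquad\pi(I)\ge\tfrac14e^{-2h}.$$
Apply this repeatedly to the uniform prior on the uncolored vertices. The graph is colored with at most $1+4e^{2h}d\log3$ colors, so $h\ge(\log d)^{2-o(1)}$. Both $\log(2/\varepsilon)$ and $\log(2M_2(0))$ are $O(\log d)$. Proposition 2 is therefore false with any exponent below $1$ in place of $4$. □
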